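# Competitive Gaussian Regression with Slightly Risk-Averse Data Sources: Sharp Lower Bounds on Inefficiency

Claude

*Autonomous unpublished manuscript*

**Abstract.** When several aggregators buy the same unverifiable data and pay through squared leave-one-out residuals, the market is known to be inefficient. One might hope that richer contracts would remove the loss.

We show that this hope fails in a basic regression model once the sources are slightly risk-averse. There are $d$ parameters, $M\ge2$ aggregators and $N$ sources. Each source is predictable from the others and has Gaussian noise with variance inversely proportional to its effort. An aggregator may offer any payment of polynomial growth, of either sign, whose expectation does not depend on the unknown parameters. Sources can lose at most $W$. They share a utility with strongly convex inverse, such as the square root, and have risk aversion of order $1/W$.

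With exactly risk-neutral sources there is an efficient equilibrium. For every finite $W\ge1$, equilibria exist, and all of them pay each source a total that depends only on its leave-one-out residual. As $W\to\infty$, the price of anarchy of every equilibrium stays bounded away from one if $N>Md$, is $\Omega(W^{1/3})$ if $N=Md$, and is $\Theta(W)$ if $N<Md$. Designs with equal leverages and equal demands attain these bounds.

## I. Introduction

An aggregator that cannot verify a measurement can still reward accuracy by comparing the measurement with those of other sources. Cai, Daskalakis and Papadimitriou [2] showed that a single aggregator reaches the social optimum in this way, using payments

$$c_s-a_s\big(y_s-\hat f_{-s}(x_s)\big)^2. \tag{1}$$

Here $\hat f_{-s}$ is fitted without source $s$. Westenbroek, Dong, Ratliff and Sastry [1] showed that these payments lead to inefficiency when several aggregators share the sources. They traced the problem to a feature of (1): one source's expected pay depends on the effort of the others. They called for mechanisms that cope with both hidden effort and shared data.

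This paper asks how much can be gained by letting the aggregators choose the form of their contracts. We work in Gaussian linear regression with variance $1/e$ at effort $e$. We allow all payments of polynomial growth whose expectation is independent of the unknown function, and we put no sign constraint on individual payments.

For risk-neutral sources, a simple contract removes the coupling and supports the optimum. This repair does not survive a small amount of risk aversion, of the kind specified in Assumption 2. Every aggregator then gains from reducing the risk that a source bears, and the cheapest way to provide incentives is through the leave-one-out residual. Competition therefore brings back the coupling found in [1].

The loss persists as risk aversion tends to zero. With $N>Md$ and equal demands, the best limiting price of anarchy over all designs and equilibria is exactly

$$\frac12\left(\sqrt{\frac{N-d}{N-Md}}+\sqrt{\frac{N-Md}{N-d}}\right). \tag{2}$$

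With $N\le Md$, the price of anarchy of every equilibrium diverges. This already happens when two aggregators estimate a mean from two sources.

Section II reviews earlier work. Section III sets up the market and finds the least-cost contracts. Section IV characterizes the equilibria and proves the bounds. Section V examines two modeling conventions, and Section VI concludes.

## II. Related Literature

The closest works are [1] and its precursor [3], which assume risk-neutral sources and contracts of the form (1). The former gives a criterion for inefficiency but no general bound on its size. The latter computes the price of anarchy for exponential effort functions. Wadhwa and Dong [4] allow more general parametric contracts, again under risk neutrality, and show that the division of payments remains indeterminate. Other recent models with several buyers study a centrally designed marketplace [5] or price competition among sellers [6].

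Our game is one of common agency. For a single agent, Bernheim and Whinston [7] showed that equilibrium actions are implemented at least cost, and that risk neutrality permits an efficient equilibrium. We use their method of canceling the rivals' contracts and summing the principals' objectives. In Dixit's linear model [8], competition weakens incentives by an amount that vanishes with risk aversion. The distortion we find has the opposite sign and does not vanish.

With several agents, Prat and Rustichini [9] study efficiency when actions are contractible. Ozdenoren and Yuan [10] and DeMarzo and Kaniel [11] show that peer benchmarks can produce excessive effort when principals employ different agents. Here every principal contracts with every agent.

Several other tools are borrowed. The cost minimization follows Holmström [12] and Grossman and Hart [13], and our justification of the first-order approach is of Rogerson's type [14]. To handle the unknown regression function, we adapt the differential inequality of Hodges and Lehmann [15]. We also use Welch's bound [16] and the variance estimator of Kline, Saggio and Sølvsten [17].

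To our knowledge, the derivation of leave-one-out contracts as the only equilibrium payments in this market is new, as are the resulting lower bounds.

## III. Data Market Preliminaries

### A. Overview

Let $\mathcal S=\{1,\dots,N\}$ index the sources and $\mathcal B=\{1,\dots,M\}$ the aggregators. The unknown function is $f(x)=x^\top\beta$, with $\beta\in\mathbb R^d$. The aggregators first announce contracts. Each source $s$ then privately chooses an effort $e_s>0$, and all aggregators receive

$$y_s=x_s^\top\beta+\epsilon_s .$$

**Assumption 1.** The errors $\epsilon_s\sim\mathcal N(0,1/e_s)$ are independent. The known matrix $X$ with rows $x_s^\top$ has rank $d\ge1$, and each row lies in the span of the other rows.

Effort can be read as the number of repeated measurements. Variances $\alpha_s/e_s$ reduce to this case by rescaling $(x_s,y_s)$. The span condition says that leave-one-out prediction is possible, and it implies $N>d$.

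### B. Risk-Averse Data Sources

A source can lose at most $W\ge1$. If its total payment is $p_s\ge-W$, its payoff is

$$\mathbb E\big[W u(p_s/W)\big]-e_s. \tag{3}$$

**Assumption 2.** The function $u$ is an increasing bijection from $[-1,\infty)$ to $[\underline u,\infty)$. Its inverse $H$ is $C^2$, with $H(0)=0$, $H'(0)=1$ and $H''\ge c_0>0$.

Examples are $u(z)=2\sqrt{1+z}-2$ and $u(z)=2\log(1+z/2)$. Put $\rho=H''(0)$. Absolute risk aversion at zero is $\rho/W$, and $Wu(z/W)\to z$ as $W\to\infty$. The limit is the risk-neutral source of [1].

### C. Aggregators and Their Contracts

A *contract* is a measurable function $p$ of $y$, of at most polynomial growth, whose expectation $\mathrm p(e)$ does not depend on $\beta$ for any $e$. It may also depend on finitely many public coin tosses made after efforts are chosen. The condition on the expectation lets an aggregator evaluate its loss without knowing $f$.

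Aggregator $b$ offers a contract $p_s^b$ to each source, and $p_s=\sum_b p_s^b$. As in [1], its loss is

$$L^b=\sum_s\frac{\gamma_s^b}{e_s}+\sum_s\mathrm p_s^b(e).$$

The fixed demands $\gamma_s^b>0$ summarize its estimator and its rivalry with the others. Write $\boldsymbol\gamma_s=\sum_b\gamma_s^b$.

**Definition 1.** A pair $(p,e)$ is *feasible* if, for every $s$, we have $p_s\ge-W$ and the following hold for every $\beta$:

- *Incentive compatibility:* $e_s$ maximizes (3), given $e_{-s}$.
- *Individual rationality:* this maximum is nonnegative.

A feasible pair is a *generalized Nash equilibrium*, or simply an equilibrium, if no aggregator can lower its loss by changing its own contracts and the recommended efforts while preserving feasibility.

Apart from the contract space and the utility, this differs from the bilevel game of [1] in two conventions. The sources play a Nash equilibrium, which need not be in dominant strategies. We also omit the constraints $\mathrm p_s^b(e)\ge0$. Section V discusses both.

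We measure inefficiency as in [1]:

$$\mathcal L(e)=\sum_s\Big(\frac{\boldsymbol\gamma_s}{e_s}+e_s\Big),\qquad \mathrm{PoA}(e)=\frac{\mathcal L(e)}{\mathcal L(\hat e)},\qquad \hat e_s=\sqrt{\boldsymbol\gamma_s}.$$

The vector $\hat e$ minimizes $\mathcal L$. Risk premia are not counted in $\mathcal L$, so our lower bounds reflect misallocated effort alone.

### D. Leave-One-Out Residuals

Fix $e$, and let $w^s$ be the minimizer in

$$\tau_s=\min\Big\{\sum_l w_l^2/e_l:\ X^\top w=0,\ w_s=1\Big\}. \tag{4}$$

By the Gauss–Markov theorem, $(w^s)^\top y=y_s-\hat f_{-s}(x_s)$, where $\hat f_{-s}$ is the least-squares fit to the other sources with weights $e_l$. We use the following notation.

| Symbol | Definition | Meaning |
|---|---|---|
| $Z_s$ | $(w^s)^\top y/\sqrt{\tau_s}$ | standardized residual |
| $k_s$ | $e_s^2\tau_s$ | strength of the required incentive |
| $\xi_{s,l}$ | $(w_l^s)^2$ | coupling coefficient of [1] |
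| $T_{sl}$ | $\xi_{s,l}/(e_l\tau_s)$ | share of the residual's variance due to $l$ |

The rows of $T$ sum to one. Let $D=\operatorname{diag}(e)$, let $Q$ be the orthogonal projection onto $\ker(X^\top D^{1/2})$, and put $q_s=Q_{ss}\in(0,1]$. The substitution $w=D^{1/2}v$ turns (4) into a minimum-norm problem in the range of $Q$. Solving it gives

$$w_l^s=\sqrt{\frac{e_l}{e_s}}\frac{Q_{sl}}{q_s},\qquad k_s=\frac{e_s}{q_s},\qquad T_{sl}=\frac{Q_{sl}^2}{q_s},\qquad Z_s=\frac{(QD^{1/2}y)_s}{\sqrt{q_s}}. \tag{5}$$

For a standard normal $Z$, write $S=(1-Z^2)/2$. Then $S\le\frac12$, $\mathbb ES=0$, $\mathbb ES^2=\frac12$ and $\mathbb ES^3=-1$.

**Lemma 1.**

(a) The function $k_s$ is smooth and convex in $e$, and $e_l\,\partial_l k_s=k_s(2\cdot\mathbf 1_{l=s}-T_{sl})$.

(b) Keep the statistic $Z_s$ fixed, and let $\psi$ be bounded, continuous and nonincreasing. Then $\mathbb E_{e'}\psi(Z_s^2)$ is independent of $\beta$ and concave in the actual efforts $e'$. Its $l$-th partial derivative at $e'=e$ is $T_{sl}\,\mathbb E[\psi(Z^2)S]/e_l$.

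*Proof.* (a) We have $k_s=\min\{\sum_l z_l^2/e_l: X^\top z=0,\ z_s=e_s\}$. The objective is jointly convex in $(z,e)$ and the constraints are linear, so $k_s$ is convex. Smoothness follows from (5). The envelope theorem applied to (4) gives $e_l\partial_l\tau_s=-\tau_sT_{sl}$, and the formula follows.

(b) Under $e'$, the statistic $Z_s$ is centered Gaussian with variance

$$\nu_s(e')=\sum_lT_{sl}\,e_l/e_l'. \tag{6}$$

The function $1/\nu_s$ is a weighted harmonic mean, so it is concave. The $\chi_1^2$ distribution function is increasing and concave. Hence $\mathbb P_{e'}(Z_s^2\le z)$ is concave in $e'$ for every $z\ge0$. Up to a constant, $\psi$ is a nonnegative mixture of indicators of intervals $[0,z]$, which proves concavity.

At $\nu=1$, the derivative of the log density of $\mathcal N(0,\nu)$ with respect to $1/\nu$ is $S$. Also $\partial_l(1/\nu_s)=T_{sl}/e_l$ at $e'=e$. These two facts give the derivative. ∎

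### E. Least-Cost Contracts

We start with a scalar problem, in which $U$ ranges over square-integrable functions of $Z$:

$$K(m,k)=\min\big\{\mathbb EH(U):\ U\ge\underline u,\ \mathbb EU\ge m,\ \mathbb E[US]\ge k\big\}. \tag{7}$$

Let $g(z)$ minimize $H(U)-zU$ over $U\ge\underline u$. Thus $g=(H')^{-1}$ above $H'(\underline u)$ and $g=\underline u$ elsewhere. The function $g$ is nondecreasing and Lipschitz. The next lemma is proved in the Appendix.

**Lemma 2.** The function $K$ is finite, convex and nondecreasing on $\mathbb R^2$. For $k>0$ the following hold.

(a) $K$ is $C^1$, and its gradient $(\lambda,\mu)$ satisfies $\lambda\ge0$ and $\mu>0$. The minimizer is the bounded function $U^*=g(\lambda+\mu S)$. It satisfies $\mathbb E[U^*S]=k$ and $\lambda(\mathbb EU^*-m)=0$.

(b) The ratio $r=\mathbb E[H(U^*)S]/k$ is positive and continuous, and

$$m+c_0k^2\le K\le\lambda m+\mu k,\qquad rk\le (K+1)/2.$$

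(c) As $k\to0$ with $0\le m\le k$,

$$\lambda=1+\rho m+o(k),\qquad \mu=2\rho k+o(k),\qquad r=1+\rho(m-2k)+o(k).$$

(d) On each bounded part of $\{0\le m\le k\}$, we have $|\lambda-1|+\mu+|r-1|=O(k)$, and $r$ is bounded away from zero.

Let $\lambda_s,\mu_s,r_s$ be these quantities at $(m,k)=(e_s/W,k_s/W)$. With $S_s=(1-Z_s^2)/2$, define

$$P_s^e=W\,H\big(g(\lambda_s+\mu_sS_s)\big),\qquad C_s(e)=W\,K(e_s/W,k_s/W).$$

Then $P_s^e$ is a contract, and its expectation at $e$ is $C_s(e)$. It is a nonincreasing function of the squared leave-one-out residual. By Lemmas 1 and 2, $C_s$ is convex and $C^1$.

We now compare $P_s^e$ with all contracts, including those whose distribution depends on $\beta$.

**Lemma 3.** The total payments $(P_s^e)_s$ are feasible with efforts $e$. Every feasible pair $(p,e)$ satisfies $\mathrm p_s(e)\ge C_s(e)$, with equality only if $p_s=P_s^e$ almost surely.

*Proof.* Under $P_s^e$, the payoff (3) is concave in the source's effort by Lemma 1(b). Its derivative at $e_s$ is $T_{ss}k_s/e_s-1=0$, and its value there is nonnegative by (7). This proves feasibility.

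Now let $(p,e)$ be feasible with $\mathrm p_s(e)\le C_s(e)$. Put

$$U=u(p_s/W),\qquad U^*=g(\lambda_s+\mu_sS_s),\qquad \Delta=U-U^*.$$

These functions have polynomial growth, which justifies the differentiations below. Strong convexity and the definition of $g$ give, pointwise,

$$H(U)\ge H(U^*)+(\lambda_s+\mu_sS_s)\Delta+\tfrac{c_0}{2}\Delta^2.$$

Individual rationality and Lemma 2(a) give $\lambda_s\mathbb E\Delta\ge0$. Therefore, for every $\beta$,

$$0\ge\mu_s\,\mathbb E[\Delta S_s]+\tfrac{c_0}{2}\,\mathbb E\Delta^2. \tag{8}$$

The derivative of the log likelihood with respect to $e_s$ is $(1-e_s\epsilon_s^2)/(2e_s)$. Both payments satisfy the source's first-order condition, so for every $\beta$,

$$\mathbb E[\Delta(1-e_s\epsilon_s^2)]=0. \tag{9}$$

Write $q=q_s$. Choose a unit vector $n$ in the range of $D^{1/2}X$ such that the $s$-th column of $I-Q$ is $\sqrt{1-q}\,n$. Move $\beta$ along the line defined by $D^{1/2}X\beta=tn$, for $t\in\mathbb R$, and put $Y=n^\top D^{1/2}y-t$. At parameter $t$, the variables $Z_s$ and $Y$ are independent standard normals, and

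$$\sqrt{e_s}\,\epsilon_s=\sqrt q\,Z_s+\sqrt{1-q}\,Y.$$

Squaring gives

$$qS_s=\tfrac12(1-e_s\epsilon_s^2)+\sqrt{q(1-q)}\,Z_sY+\tfrac{1-q}{2}(Y^2-1). \tag{10}$$

Define

$$G(t)=\mathbb E_t\Big[\Delta\Big(\sqrt{q(1-q)}\,Z_s+\tfrac{1-q}{2}Y\Big)\Big].$$

Differentiating the Gaussian density yields

$$\tfrac{d}{dt}\mathbb E_t[\Delta Z_s]=\mathbb E_t[\Delta Z_sY],\qquad \tfrac{d}{dt}\mathbb E_t[\Delta Y]=\mathbb E_t[\Delta(Y^2-1)].$$

By (9) and (10), $G'=q\,\mathbb E_t[\Delta S_s]$. By Cauchy–Schwarz, $G^2\le\mathbb E_t\Delta^2$. Thus (8) implies

$$G'\le-\alpha G^2\quad\text{on }\mathbb R,\qquad \alpha=\frac{c_0q}{2\mu_s}>0.$$

Suppose $G(t_0)<0$. Then $G<0$ and $(1/G)'\ge\alpha$ on $[t_0,\infty)$, which is impossible because $1/G$ stays negative. If $G(t_0)>0$, the same argument applies on $(-\infty,t_0]$. Hence $G\equiv0$, and (8) gives $\Delta=0$ almost surely. ∎

## IV. Generalized Nash Equilibria in the Data Market

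We need an unbiased estimate of each source's variance. Fix any $w$ with $X^\top w=0$ and $w_s=1$. Following [17], put $V_s=y_s\,w^\top y$. Since $w^\top y=w^\top\epsilon$, we have $\mathbb E_eV_s=1/e_s$ for all $\beta$ and $e$.

From here on, implicit constants may depend on $X$, $M$, $u$ and the demands. They never depend on $W$ or on the equilibrium.

### A. Risk-Neutral Sources

**Proposition 1.** Suppose Assumption 1 holds, the sources have payoff $\mathbb Ep_s-e_s$, and payments have no floor. Then there is an equilibrium with $\mathrm{PoA}=1$.

*Proof.* Take $p_s^b=\gamma_s^b(2/\hat e_s-V_s)$. Source $s$ has payoff $2\hat e_s-\boldsymbol\gamma_s/e_s-e_s$, which attains its maximum of zero at $\hat e_s$. After any feasible deviation to efforts $e'$, individual rationality gives

$$L^b\ge\mathcal L(e')-\sum_s\sum_{j\ne b}2\gamma_s^j/\hat e_s.$$

The right side is smallest at $e'=\hat e$, and the proposed profile attains that value. ∎

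### B. Risk-Averse Sources

Define the continuous functions

$$F_l(e)=M(\lambda_le_l+2\mu_lk_l)-\frac{\boldsymbol\gamma_l}{e_l}-\sum_s\big(M\mu_s+(M-1)r_s\big)k_sT_{sl}. \tag{11}$$

Their common zeros will be the equilibrium efforts. We first bound those zeros.

**Lemma 4.** There is $\delta>0$, independent of $W\ge1$, such that $F_l(e)<0$ whenever $e_l=\min_se_s\le\delta$. If $\min_se_s\ge\delta$ and $\sum_lF_l(e)\le0$, then

$$\sum_s\Big(e_s+\frac{c_0k_s^2}{W}\Big)\le\frac{M-1}{M+1}NW+\frac{2}{(M+1)\delta}\sum_s\boldsymbol\gamma_s. \tag{12}$$

*Proof.* Suppose $e_l=\min_se_s\le1$. Inserting a fixed feasible vector in (4) gives $\tau_l=O(1/e_l)$, so $k_l=O(e_l)$. By Lemma 2(d), $F_l\le O(e_l)-\boldsymbol\gamma_l/e_l$. This is negative for small $e_l$.

Since the rows of $T$ sum to one, Lemma 2(b) gives

$$\begin{aligned}\sum_lF_l&=\sum_s\Big[M(\lambda_se_s+\mu_sk_s)-(M-1)r_sk_s-\frac{\boldsymbol\gamma_s}{e_s}\Big]\\&\ge\frac{M+1}{2}\sum_sC_s-\frac{M-1}{2}NW-\sum_s\frac{\boldsymbol\gamma_s}{e_s}.\end{aligned}$$

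Now use $C_s\ge e_s+c_0k_s^2/W$. ∎

**Theorem 1.** Suppose Assumptions 1 and 2 hold, $M\ge1$ and $W\ge1$. Then:

1. In every equilibrium $(p,e)$, the total payment to source $s$ is $P_s^e$ almost surely.
2. A vector $e$ is the effort vector of an equilibrium if and only if $F(e)=0$.
3. An equilibrium exists.

Individual contracts can be complicated, but their sum depends only on the leave-one-out residual. The equilibrium efforts depend on the demands only through the totals $\boldsymbol\gamma_s$.

*Proof.* Fix the contracts of the rivals of $b$. By Lemma 3, aggregator $b$ can implement any $e'$ by offering

$$P_s^{e'}-\sum_{j\ne b}p_s^j, \tag{13}$$

and this is the only cheapest way to do so, up to null sets. Its loss is then

$$\Phi^b(e')=\sum_s\Big[\frac{\gamma_s^b}{e_s'}+C_s(e')-\sum_{j\ne b}\mathrm p_s^j(e')\Big].$$

Thus a feasible pair $(p,e)$ is an equilibrium exactly when $p_s=P_s^e$ almost surely for all $s$, and $e$ minimizes every $\Phi^b$. This proves part 1.

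When $p_s=P_s^e$, the sum of the functions $\Phi^b$ is

$$J_e(e')=\sum_s\Big[\frac{\boldsymbol\gamma_s}{e_s'}+MC_s(e')-(M-1)\,\mathbb E_{e'}P_s^e\Big].$$

This function is convex by Lemmas 1 and 2. At $e'=e$, the same lemmas give

$$e_l\,\partial_lC_s=(\lambda_se_s+2\mu_sk_s)\mathbf 1_{l=s}-\mu_sk_sT_{sl},\qquad e_l\,\partial_l\mathbb E_{e'}P_s^e=r_sk_sT_{sl}.$$

Hence $e_l\,\partial_lJ_e(e)=F_l(e)$, and every equilibrium satisfies $F(e)=0$.

Conversely, if $F(e)=0$, then $e$ minimizes $J_e$ by convexity. Set

$$p_s^b=\frac{P_s^e}{M}-\Big(\gamma_s^b-\frac{\boldsymbol\gamma_s}{M}\Big)\Big(V_s-\frac1{e_s}\Big). \tag{14}$$

These contracts sum to $P_s^e$, and each $\Phi^b$ equals $J_e/M$ plus a constant. This proves part 2.

For part 3, choose $R$ larger than both $N\delta$ and the right side of (12). Let

$$\mathcal D=\Big\{e:\ \min_se_s\ge\delta,\ \sum_se_s\le R\Big\}.$$

Apply Brouwer's theorem to the map that projects $e-F(e)$ onto $\mathcal D$. This gives $e\in\mathcal D$ with $F(e)^\top(e'-e)\ge0$ for all $e'\in\mathcal D$.

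If $e_l>\delta$, that coordinate can be decreased, so $F_l(e)\le0$. If $e_l=\delta$, then $F_l(e)<0$ by Lemma 4. Hence (12) applies, and $\sum_se_s<R$. Every coordinate can therefore be increased, which gives $F(e)\ge0$. Thus $F(e)=0$. ∎

For $M=1$, Lemma 4 confines the efforts to a compact subset of $(0,\infty)^N$ that does not depend on $W$. Then $F(e)=0$ gives $e_s^2=\boldsymbol\gamma_s+O(1/W)$. With one aggregator, slight risk aversion causes only a slight loss.

### C. Lower Bounds on Social Inefficiency

Define

$$\theta=\frac{N-Md}{N-d},\qquad \varphi(t)=\frac{t^{1/2}+t^{-1/2}}{2}-1,\qquad \omega=\frac{N\min_s\sqrt{\boldsymbol\gamma_s}}{\sum_s\sqrt{\boldsymbol\gamma_s}}.$$

For $M\ge2$ we have $\theta<1$. Equal total demands give $\omega=1$.

**Theorem 2.** Suppose Assumptions 1 and 2 hold and $M\ge2$. Fix $X$, $u$ and the demands, and let $W\to\infty$. Uniformly over all equilibria:

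1. If $N>Md$, then $\mathrm{PoA}\ge1+\omega\varphi(\theta)-o(1)$.
2. If $N=Md$, then $\mathrm{PoA}=\Omega(W^{1/3})$.
3. If $N<Md$, then $\mathrm{PoA}=\Theta(W)$.

The force behind these bounds is the one identified in [1]. An aggregator that makes one source more accurate raises its rivals' payments to the other sources, and it can lower its own payments accordingly. By Theorem 1, no equilibrium avoids this effect. When $N<Md$, total effort grows in proportion to what the sources can afford to lose, even though the value of the data stays fixed.

*Proof.* Let $e$ be an equilibrium effort vector, and put $\bar e=\max_se_s$. Lemma 4 gives $\delta\le e_s\le k_s=O(W)$. In particular, $\mathrm{PoA}=O(W)$.

By Lemma 2(d), the quantities $\lambda_s,\mu_s,r_s$ are bounded, and $r_s$ is bounded away from zero. All terms subtracted in (11) are nonnegative, so $F_l(e)=0$ implies

$$k_sT_{sl}=O(k_l)\qquad\text{for all }s,l. \tag{15}$$

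*Step 1: no source is much more accurate than its benchmark.* We show that $k_s=O(e_s)$.

Consider each pair $(s,I)$ with $I\subseteq\mathcal S\setminus\{s\}$ and $x_s\in\operatorname{span}\{x_l:l\in I\}$. For each pair, fix a vector that is feasible in (4) and supported on $I\cup\{s\}$. Let $A$ bound the squared norms of these finitely many vectors. Choose $\eta\in(0,1]$ so that $\eta\sum_l\|x_l\|$ is less than every nonzero distance from a row to the span of a set of rows. Both constants depend only on $X$.

Fix $s$, and let $I=\{l\ne s:|w_l^s|\ge\eta\}$. Since $X^\top w^s=0$, the distance from $x_s$ to the span of the rows in $I$ is at most $\eta\sum_l\|x_l\|$. It is therefore zero.

Let $l$ have the smallest effort in $I\cup\{s\}$. Then $\tau_s\le A/e_l$ and $|w_l^s|\ge\eta$. The vector $w^s/w_l^s$ is feasible in (4) for source $l$, so $\tau_l\le\tau_s/\eta^2$. Hence $k_l=O(e_l)$. By (15),

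$$\frac{\eta^2e_s^2}{e_l}\le\frac{\xi_{s,l}e_s^2}{e_l}=k_sT_{sl}=O(e_l).$$

Thus $e_s=O(e_l)$, and $k_s/e_s=e_s\tau_s\le Ae_s/e_l=O(1)$.

*Step 2: an approximate equilibrium equation.* By Step 1 and Lemma 2(d), each of $\lambda_s-1$, $\mu_s$ and $r_s-1$ is $O(\bar e/W)$. By Step 1 and (15), the ratios $k_l/e_l$ and $k_sT_{sl}/e_l=\xi_{s,l}e_s^2/e_l^2$ are bounded. Dividing $F_l(e)=0$ by $e_l$ gives

$$\frac{\boldsymbol\gamma_l}{e_l^2}=M-(M-1)\sum_s\xi_{s,l}\frac{e_s^2}{e_l^2}+O(\bar e/W). \tag{16}$$

*Step 3: a lower bound on the coupling.* By (5),

$$\sum_{s,l}\xi_{s,l}\frac{e_s^2}{e_l^2}=\sum_{s,l}\frac{k_s}{k_l}\,\frac{Q_{sl}^2}{q_sq_l}\ \ge\ \sum_{s,l}\frac{Q_{sl}^2}{q_sq_l}\ \ge\ \frac{N^2}{N-d}.$$

The first inequality pairs $(s,l)$ with $(l,s)$ and uses $t+1/t\ge2$. The second is Welch's bound. Indeed, the symmetric matrix $(Q_{sl}/\sqrt{q_sq_l})$ has trace $N$ and rank $N-d$, so the bound is Cauchy–Schwarz for its nonzero eigenvalues. Averaging (16) now yields

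$$\frac1N\sum_l\frac{\boldsymbol\gamma_l}{e_l^2}\le\theta+O(\bar e/W). \tag{17}$$

*Step 4: the three regimes.* If $\theta<0$, then (17) forces $\bar e=\Omega(W)$. If $\theta=0$, it gives $\bar e^{-2}=O(\bar e/W)$, so $\bar e=\Omega(W^{1/3})$. Since $\mathcal L(e)\ge\bar e$, parts 2 and 3 follow.

Let $\theta>0$. If $\bar e>\sqrt W$, then $\mathrm{PoA}=\Omega(\sqrt W)$, which suffices. Otherwise the numbers $t_l=\boldsymbol\gamma_l/e_l^2$ have mean at most $\theta+o(1)$. Moreover,

$$\mathrm{PoA}-1=\frac{\sum_l\sqrt{\boldsymbol\gamma_l}\,\varphi(t_l)}{\sum_l\sqrt{\boldsymbol\gamma_l}}\ge\frac{\omega}{N}\sum_l\varphi(\min\{t_l,1\}).$$

The function $t\mapsto\varphi(\min\{t,1\})$ is convex and nonincreasing. Jensen's inequality proves part 1. ∎

Whenever the efforts have a finite limit, the contracts postulated in [1], [2] reappear.

**Corollary 1.** Under the hypotheses of Theorem 2, suppose equilibrium efforts converge to a finite vector $e$ along a sequence $W\to\infty$. Put $\mathbf a_s=e_s^2$. Then the total payments given by Theorem 1 converge pointwise to

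$$e_s+k_s-\mathbf a_s\big(y_s-\hat f_{-s}(x_s)\big)^2,$$

and $\mathbf a_l=\boldsymbol\gamma_l+(M-1)\sum_{s\ne l}\xi_{s,l}\mathbf a_s$ for all $l$.

*Proof.* The limit is positive by Lemma 4. The function $H\circ g$ vanishes at $1$ and has derivative $1/\rho$ there. By Lemma 2(c), the payments converge to $e_s+2k_sS_s$, which is the stated expression. The equations are the limit of (16), since $\xi_{l,l}=1$. ∎

These are the linear equilibrium equations of [1], summed over aggregators. The estimator used in the contracts is now determined by the equilibrium.

### D. Tightness

Call $X$ *balanced* if all diagonal entries of $X(X^\top X)^{-1}X^\top$ equal $d/N$. Such designs exist for all $N>d\ge1$. Take the columns $\cos(2\pi js/N)$ and $\sin(2\pi js/N)$ for $1\le j\le\lfloor d/2\rfloor$, and add a constant column if $d$ is odd. All leverages are below one, so the span condition in Assumption 1 holds.

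**Theorem 3.** Under the hypotheses of Theorem 2, suppose $X$ is balanced and $\boldsymbol\gamma_s=\gamma$ for all $s$.

1. If $N>Md$, there are equilibria with $\mathrm{PoA}\to1+\varphi(\theta)$.
2. If $N=Md$, there are equilibria in which every effort equals
$$(1+o(1))\left(\frac{\gamma(M-1)^2\,W}{2\rho M^2(2M-1)}\right)^{1/3}.$$
In particular, $\mathrm{PoA}=\Theta(W^{1/3})$.

Together with Theorem 2, this proves (2) and shows that all three bounds are sharp.

*Proof.* Let all efforts equal $t$. Then $q_s=q:=1-d/N$. The matrix $T$ is symmetric, so its columns sum to one. The system $F(e)=0$ becomes the single equation

$$\frac{\gamma}{t^2}=B(t/W),\qquad B(x)=M\lambda+\frac{M\mu-(M-1)r}{q},$$

where $\lambda,\mu,r$ are evaluated at $(x,x/q)$. By Lemma 2(c),

$$B(x)=\theta(1+\rho x)+\frac{2\rho(2M-1)}{q^2}\,x+o(x).$$

If $\theta>0$, put $t_0=\sqrt{\gamma/\theta}$. If $\theta=0$, then $q=(M-1)/M$, and we put $t_0=\big(\gamma q^2W/(2\rho(2M-1))\big)^{1/3}$.

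For each fixed $\varepsilon\in(0,1)$ and all large $W$, the continuous function $\gamma/t^2-B(t/W)$ changes sign between $(1-\varepsilon)t_0$ and $(1+\varepsilon)t_0$. It therefore has a root $t=(1+o(1))t_0$. Theorem 1 turns this root into an equilibrium, whose price of anarchy is $1+\varphi(\gamma/t^2)$. ∎

For example, let two aggregators estimate a mean from two sources with square-root utility. The efficient effort is $\sqrt\gamma$. The equilibrium above has effort asymptotic to $(\gamma W/12)^{1/3}$, and every equilibrium has total effort of at least this order.

## V. Two Variations of the Game

### A. Nonnegative Expected Payments

The game in [1] also requires $\mathrm p_s^b(e)\ge0$. Our results cover the equilibria at which these constraints are slack.

**Proposition 2.** Add the constraints $\mathrm p_s^b(e)\ge0$ to Definition 1. Theorems 1–3 then hold for the class of equilibria in which all $\mathrm p_s^b(e)$ are positive.

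*Proof.* The contracts (14) have expectation $C_s(e)/M>0$. They remain an equilibrium when deviations are restricted.

Conversely, take an equilibrium with positive expected payments, and suppose $p_s$ is not almost surely $P_s^e$. Using fresh coins, an aggregator can switch its contract with $s$ to (13), with $e'=e$, with a small probability. The source's payoff becomes a mixture of two functions, each of which has a nonnegative maximum at $e_s$. The deviation is therefore feasible, and it is profitable by Lemma 3. Hence $p_s=P_s^e$.

By continuity, the deviations (13) now satisfy the sign constraints for all $e'$ near $e$. So $e$ locally minimizes every $\Phi^b$, and $F(e)=0$. The proof of Theorem 2 uses only this equation. ∎

### B. Equilibrium Selection Among the Sources

Definition 1 lets a deviating aggregator recommend a Nash equilibrium to the sources. For square-root utility, the deviations (13) leave no choice to be made. In that case our lower bounds do not rely on a favorable selection.

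**Proposition 3.** Suppose Assumption 1 holds and $u(z)=2\sqrt{1+z}-2$. Then $e$ is the only pure Nash equilibrium among the sources under the payments $(P_s^e)_s$.

*Proof.* Here $g(z)=2\max\{z,0\}-2$. Let $\Psi(z)=\mathbb E[Z^2\mathbf 1_{Z^2\le z}]$, which is the $\chi_3^2$ distribution function. By (6), the first-order condition of source $s$ at $e'$ is

$$(e_s')^2=W\mu_sq_se_s\,\Psi\!\left(\frac{1+2\lambda_s/\mu_s}{\nu_s(e')}\right).$$

The density $\Psi'(z)$ is $z^{1/2}$ times a decreasing function, so $0\le z\Psi'(z)/\Psi(z)\le3/2$. Also, $\log\nu_s$ is $1$-Lipschitz as a function of $\log e'$ in the maximum norm. After taking logarithms, the first-order conditions say that $\log e'$ is a fixed point of a $3/4$-contraction. The vector $\log e$ is such a point by Lemma 3, so it is the only one. ∎

## VI. Closing Remarks

In the Gaussian market studied here, the inefficiency found in [1] can be removed when sources are exactly risk-neutral. It returns in every equilibrium when they are slightly risk-averse, because the aggregators themselves choose the contracts that cause it. When $N\le Md$, the loss grows without bound as risk aversion vanishes.

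The bounds concern exact equilibria. They do not cover approximate equilibria, other effort-to-variance functions, or equilibria at which an added sign constraint binds. They also leave open what a platform could achieve by restricting the contracts that aggregators may offer.

## Appendix: Proof of Lemma 2

A large multiple of $\mathbf 1_{S>0}$ is feasible in (7), and $H\ge-1$, so $K$ is finite. The objective is strictly convex, and it is lower semicontinuous in $L^2$ by Fatou's lemma. It is coercive because

$$H(U)\ge U+c_0U^2/2. \tag{18}$$

The feasible set is closed and convex, so there is a unique minimizer $U^*$. Convexity and monotonicity of $K$ follow from the form of the constraints. By (18), $K(0,0)=0$.

*(a)* Let $(\lambda,\mu)$ be a subgradient of $K$ at $(m,k)$. It is nonnegative by monotonicity. For every square-integrable $U\ge\underline u$,

$$\mathbb EH(U)\ge K(\mathbb EU,\mathbb E[US])\ge K(m,k)+\lambda(\mathbb EU-m)+\mu(\mathbb E[US]-k).$$

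Taking $U=U^*$ gives complementary slackness. It follows that $U^*$ minimizes $\mathbb E[H(U)-(\lambda+\mu S)U]$, so $U^*=g(\lambda+\mu S)$. This function is bounded because $S\le\frac12$.

If $k>0$, then $U^*$ is not constant. Hence $\mu>0$ and $\mathbb E[U^*S]=k$. The event $U^*>\underline u$ has positive probability, and on it $H'(U^*)=\lambda+\mu S$. Since $S$ has no atoms, this determines $(\lambda,\mu)$. A finite convex function with unique subgradients on an open set is $C^1$ there.

*(b)* The variable $H(U^*)$ is a nonconstant nondecreasing function of $S$, so $r>0$. Continuity follows from (a) and dominated convergence.

Cauchy–Schwarz gives $k^2\le\mathbb E(U^*)^2/2$, so (18) yields $K\ge m+c_0k^2$. Convexity and $K(0,0)=0$ give $K\le\lambda m+\mu k$. Finally, $H+1\ge0$ and $S\le\frac12$, so

$$rk=\mathbb E[(H(U^*)+1)S]\le(K+1)/2.$$

*(c)* Consider the map

$$\Gamma(\lambda,\mu)=\big(\mathbb E\,g(\lambda+\mu S),\ \mathbb E[S\,g(\lambda+\mu S)]\big).$$

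The function $g$ is Lipschitz, and it is $C^1$ except at $H'(\underline u)<1$. For $(\lambda,\mu)$ near $(1,0)$, the variable $\lambda+\mu S$ almost surely avoids that point. By dominated convergence, $\Gamma$ is $C^1$ near $(1,0)$. We have $\Gamma(1,0)=0$, and the Jacobian there is $\operatorname{diag}(1/\rho,1/(2\rho))$.

The inverse function theorem gives a solution of $\Gamma(\lambda,\mu)=(m,k)$ with

$$\lambda=1+\rho m+o(k),\qquad \mu=2\rho k+o(k).$$

Both numbers are positive for small $k$. The function $g(\lambda+\mu S)$ minimizes the Lagrangian and meets both constraints with equality. It is therefore $U^*$, and $(\lambda,\mu)$ is the gradient in (a).

Consequently $U^*=m+2kS+o(k)$ pointwise, and $|U^*|\le O(k)(1+|S|)$. The values of $U^*$ lie in a fixed compact interval, on which $H''$ is bounded. Taylor's theorem and dominated convergence give

$$rk=k+\frac\rho2\,\mathbb E[(m+2kS)^2S]+o(k^2)=k+\rho(mk-2k^2)+o(k^2).$$

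*(d)* Near $k=0$ this follows from (c). Away from $k=0$ it follows from continuity, positivity of $r$, and compactness. ∎
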